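# How Much Cancellation Do Lagrangian Methods Need in Constrained MDPs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner in a constrained Markov decision process (CMDP) is usually scored in one of two ways: slack in one episode may offset violation in any other episode, or it may offset nothing. Over $K$ episodes, the standard Lagrangian algorithms have $\widetilde O(\sqrt K)$ regret under the first rule and can have linear regret under the second. We ask what happens when slack can be stored only up to a credit limit $B$. We determine the worst-case rates in $K$ and $B$ for the Lagrangian algorithms of Efroni, Mannor and Pirotta. The dual algorithm leaves unpaid a violation of order $K/B$ with two or more constraints, and $K^{2/3}B^{-1/3}$ with one. The best constant step size improves the second rate to $K^{3/5}B^{-1/5}$ and does not improve the first. The primal-dual algorithm leaves order $K$ unpaid until $B$ reaches order $\sqrt K$. Finally, with horizon $H$ and $I$ constraints, a credit of $\widetilde\Theta(H\sqrt I)$ is necessary and sufficient for $\widetilde O(\sqrt K)$ regret with deterministic policies.

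## 1 Introduction

CMDPs (Altman, 1999) describe an agent that minimizes a cost while keeping its use of several resources within given budgets. A resource saved in one episode can often be spent in a later one, but rarely without limit. Batteries have a capacity, and unused allowances are often carried over only up to a cap.

Efroni, Mannor and Pirotta (2020), cited below as EMP, studied online learning of CMDPs under two criteria. The weak regret $\mathrm{Reg}$ adds up signed errors, and the strong regret $\mathrm{Reg}_+$ adds up their positive parts. Their linear programming (LP) algorithms control $\mathrm{Reg}_+$. Their Lagrangian algorithms, `OptDual-CMDP` and `OptPrimalDual-CMDP`, control only $\mathrm{Reg}$.

Neither criterion tells us *how much* cancellation an algorithm uses. A learner that repays each violation in the next episode gets the same rates as one that violates for $\sqrt K$ episodes in a row and then repays.

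**Objective and Contributions.** We give the learner an account of capacity $B$ for each constraint. Slack is deposited, violation is withdrawn, and $\mathrm{Reg}_B$ is the violation that the account cannot cover. Table 1 summarizes the results.

- **`OptDual-CMDP` with several constraints** has rate $K/B$. The worst case occurs with one state, four actions, two constraints and no noise.
- **`OptDual-CMDP` with one constraint** has rate $K^{2/3}B^{-1/3}$. Here the oscillations come from learning: the multiplier amplifies the fluctuations of the estimated model. Refreshing the model rarely brings the rate down to $\sqrt K$.
- **`OptPrimalDual-CMDP`** has linear regret for every credit below a constant times $\sqrt K$.
- **`OptCMDP-schedule`**, introduced here, plays deterministic policies, as the dual algorithm does. It has rate $\sqrt K$ with credit $\widetilde O(H\sqrt I)$, which is optimal up to logarithms among such learners.

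| Algorithm | Constraints | Step size | Rate of $\mathrm{Reg}_B$ |
|---|---|---|---|
| `OptPrimalDual-CMDP` | $I\ge1$ | order $K^{-1/2}$ | $\Theta(K)$ |
| `OptDual-CMDP` | $I\ge2$ | order $K^{-1/2}$, or best constant | $\widetilde\Theta(K/B)$ |
| `OptDual-CMDP` | $I=1$ | order $K^{-1/2}$ | $\widetilde\Theta(K^{2/3}B^{-1/3})$ |
| `OptDual-CMDP` | $I=1$ | best constant | $\widetilde\Theta(K^{3/5}B^{-1/5})$ |
| lazy `OptDual-CMDP` | $I=1$ | order $K^{-1/2}$ | $\widetilde O(\sqrt K)$ |
| `OptCMDP-schedule` | $I\ge1$ | none | $\widetilde O(\sqrt K)$ |

*Table 1. Worst-case rates over CMDPs of fixed size and Slater slack, for $\mathrm{polylog}\,K\le B\le\sqrt K/\mathrm{polylog}\,K$.*

These rates refine the contrast that EMP draw between LP and Lagrangian methods. If the account is charged with the costs actually incurred, even an optimal policy can leave order $K/B$ unpaid. The dual algorithm matches this order, while the primal-dual algorithm remains linear (Section 4).

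### 1.1 Related Work

Work following EMP has changed the Lagrangian algorithms so as to control $\mathrm{Reg}_+$. The changes include augmentation (Müller et al., 2023), regularization (Müller et al., 2024), optimistically chosen multipliers (Stradi et al., 2025) and safety margins (Zuo et al., 2026). We instead analyze the original updates. To our knowledge, no rates between the two criteria were known for them.

The closest result is due to Huang and Neely (2011). For a known model with a sharp dual maximum, they confine the dual iterates to a neighborhood whose radius is inversely proportional to the sharpness. This gives a sufficient credit that depends on the instance and can be arbitrarily large. Our bounds are uniform in the sharpness, cover learned models, and are tight. Lemma 13 adapts their drift argument.

Last-iterate analyses of the subgradient method (Shamir and Zhang, 2013; Koren and Segal, 2020; Beretta et al., 2026) bound function values rather than the variation of the path. We borrow their device of using earlier iterates as comparators. That the method cannot oscillate widely on a fixed one-dimensional function is folklore. Cycling of primal-dual dynamics is also well known, and Theorem 6 adapts the energy argument of Mertikopoulos et al. (2018) and Bailey and Piliouras (2018).

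Our account is the token bucket of network calculus (Cruz, 1991), and its overflow is an upward truncated variation (Łochowski, 2013). Section 5 combines three standard tools: doubling epochs (Jaksch et al., 2010), systematic sampling (Madow, 1949) and the Hadamard discrepancy bound (Spencer, 1985).

## 2 Preliminaries

### 2.1 Finite-Horizon Constrained MDPs

There are $S$ states, $A$ actions, $H$ steps and a fixed initial state. A visit to $z=(h,s,a)$ produces a next state with law $p(\cdot|z)$, a cost and $I$ constraint costs. All costs are observed and lie in $[0,1]$. Their means are $c(z)$ and $d(z)=(d_i(z))_{i\le I}$.

Let $q^\pi(z;p')$ be the occupancy measure of a Markov policy $\pi$ under a kernel $p'$, and let $V^\pi(l,p')=\sum_zq^\pi(z;p')l(z)$. Given $\alpha\in[0,H]^I$, the optimal value and the dual function are
$$V^\star=\min_\pi\{V^\pi(c,p):V^\pi(d,p)\le\alpha\},\qquad \phi(\lambda)=\min_\pi V^\pi(c+\lambda^\top d,p)-\lambda^\top\alpha\quad(\lambda\ge0).$$

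**Assumption 1 (Slater Point).** Some policy satisfies every constraint with slack at least $\zeta>0$.

Hence $\phi(\lambda)\le H-\zeta\|\lambda\|_1$. By LP duality, $\phi$ has a maximizer $\lambda^\star$ with $\phi(\lambda^\star)=V^\star$, and so $\|\lambda^\star\|_1\le H/\zeta$. Section 5 needs only feasibility.

### 2.2 The Learning Problem

In episode $k\in[K]$ the learner plays $\pi_k$. Write $f_k=V^{\pi_k}(c,p)$ and $g_k=V^{\pi_k}(d,p)-\alpha$. For $x\in\mathbb R^K$ let $x(J)=\sum_{k\in J}x_k$ and
$$\Phi_B(x)=\max_{\mathcal J}\sum_{J\in\mathcal J}\big(x(J)-B\big),$$
where $\mathcal J$ ranges over families of disjoint intervals of $[K]$, including the empty family. The *regrets with credit $B$* are
$$\mathrm{Reg}_B(K;c)=\Phi_B\big((f_k-V^\star)_k\big),\qquad \mathrm{Reg}_B(K;d)=\max_i\Phi_B\big((g_{k,i})_k\big).$$
The definition gives $\mathrm{Reg}_0=\mathrm{Reg}_+$ and $\mathrm{Reg}\le B+\mathrm{Reg}_B$. It also shows that $\Phi_B$ is monotone in $x$ and that
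$$\Phi_{B+B'}(x+x')\le\Phi_B(x)+\Phi_{B'}(x').\tag{1}$$

**Remark 1.** $\Phi_B(x)$ is exactly the amount left unpaid by an initially full account of capacity $B$ that is charged $x_k$ in episode $k$. Indeed, at least $x(J)-B$ goes unpaid on any interval $J$. Equality holds on the intervals that run from a moment when the account is full to the last shortfall before it is full again.

### 2.3 Optimistic Models

Let $n_k(z)$ count the visits to $z$ before episode $k$. Bars denote empirical means, with zero costs and uniform transitions before the first visit. Fix $\delta\in(0,1)$, let $L=2\ln(8SAH(I+1)K/\delta)$, and write $n=n_k(z)\vee1$. Set
$$\beta_k(z)=\sqrt{L/n},\qquad\tilde c_k=\bar c_k-\beta_k,\qquad\tilde d_{k,i}=\bar d_{k,i}-\beta_k.$$
The set $\mathcal P_k$ contains the kernels that lie entrywise within $2\sqrt{\bar p_k(1-\bar p_k)L/n}+14L/(3n)$ of $\bar p_k$. These are the confidence sets of EMP, with a single logarithm used for all radii.

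An *epoch* ends whenever some counter reaches a power of two. There are at most $1+SAH(1+\log_2K)$ epochs. A *lazy* algorithm refreshes $(\tilde c_k,\tilde d_k,\mathcal P_k)$ only at the start of an epoch.

### 2.4 Notations and Definitions

The norm $\|\cdot\|$ is Euclidean. The symbol $\lesssim$ hides a factor polynomial in $S,A,H,I,1/\zeta$ and $L$, and depending on nothing else. In particular, it hides no gap or sharpness parameter. A *bandit* is a CMDP with $S=H=1$.

In Theorems 2 and 4 and Corollary 5, $C$ is a large universal constant, $K$ is even, and
$$1\le B\le c_0\sqrt K/L^6\tag{2}$$
for a sufficiently small universal $c_0>0$.

## 3 The Optimistic Dual Algorithm with Limited Credit

> **Algorithm 1: `OptDual-CMDP` (EMP), with step size $1/t$, $t\ge1$.**
> Set $\lambda_1=0$. For $k=1,\dots,K$:
> 1. By backward induction, find a deterministic $\pi_k$ and $\tilde p_k\in\mathcal P_k$ minimizing $V^\pi(\tilde c_k+\lambda_k^\top\tilde d_k,p')$ over $(\pi,p')$.
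> 2. Set $\tilde f_k=V^{\pi_k}(\tilde c_k,\tilde p_k)$ and $\tilde g_k=V^{\pi_k}(\tilde d_k,\tilde p_k)-\alpha$.
> 3. Set $\lambda_{k+1}=[\lambda_k+\tilde g_k/t]_+$, play $\pi_k$, and update the estimates.

EMP take $t$ of order $\sqrt K$. The algorithm does not know $B$, and ties are broken arbitrarily. The results of this section are proved in Appendices B and C.

### 3.1 Several Constraints

**Theorem 1 (Regret Bounds for `OptDual-CMDP`).** *With probability at least $1-\delta$, for all $B>0$,*
$$\mathrm{Reg}_B(K;d)\lesssim\sqrt K+\frac{K+t^2}{B},\qquad\mathrm{Reg}_B(K;c)\lesssim\sqrt K+\frac Kt+\frac{K+t^2}{B}.$$

Taking $t=B=\sqrt K$ recovers the $\sqrt K$ rate for the weak regret. Two constraints are enough to make the bound tight.

**Theorem 2 (Lower Bound with Two Constraints).** *There is a four-action bandit with two constraints, deterministic costs and $\zeta\ge1/5$ on which Algorithm 1, lazy or not, satisfies*
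$$\mathrm{Reg}_B(K;d)\ge\frac{K}{CB}\qquad\text{whenever}\quad CLB\le t\le\frac K{CB}.$$

In this instance, the rescaled difference of the two multipliers advances by a fixed small amount modulo $1/4$, whichever action is played. It therefore acts as a clock, with period of order $B^2$. An action with violation of order $1/B$ is played in one long run per turn of the clock, and these runs overdraw the account.

### 3.2 One Constraint

With one constraint and a fixed model, the violation of the best response is monotone in the multiplier, which rules out wide oscillations. Algorithm 1, however, changes its model in every episode.

**Theorem 3 (Regret Bounds with One Constraint).** *Let $I=1$. With probability at least $1-\delta$, for all $B\ge16H\sqrt L$,*
$$\mathrm{Reg}_B(K;d)\lesssim\sqrt K+t+\Big(\frac{t^2K}{B}\Big)^{1/3}.$$
*The same bound plus $K/t$ holds for $\mathrm{Reg}_B(K;c)$ once $B\ge B_0$, where $B_0\lesssim1$. For the lazy version, both bounds hold without the term $(t^2K/B)^{1/3}$.*

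**Theorem 4 (Lower Bound with One Constraint).** *Let $C(L^3K^2B)^{1/5}\le t\le K/(CB)$. There is a three-action bandit with one constraint and $\zeta=1/4$ on which, with probability at least $1-2\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}_B(K;d)\ge\frac1C\Big(\frac{t^2K}{B}\Big)^{1/3}.$$

For $t$ of order $\sqrt K$, both theorems give $K^{2/3}B^{-1/3}$. To see where the exponent comes from, take two actions with violations $\pm v$. The difference of their estimated costs moves like a random walk with steps of order $1/K$, and the multiplier corrects it at rate $v^2/t$. The noise prevails for about $T=(t/(Kv^2))^2$ episodes at a time. The largest $v$ for which $vT$ exceeds $B$ leaves $vK\approx(t^2K/B)^{1/3}$ unpaid.

### 3.3 Tuning the Step Size

**Corollary 5 (Best Constant Step Size).** *Consider CMDPs of fixed size with $A\ge4$ and $\zeta\ge1/5$, and let $B\ge B_0$ satisfy (2). Up to powers of $L$, the best worst-case bound on $\max\{\mathrm{Reg}_B(K;c),\mathrm{Reg}_B(K;d)\}$ that Algorithm 1 attains with high probability, over all $t\ge1$, is*

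- *$K^{3/5}B^{-1/5}$ if $I=1$, attained at $t=K^{2/5}B^{1/5}$;*
- *$K/B$ if $I\ge2$, attained at $t=\sqrt K$.*

## 4 The Primal-Dual Algorithm and Incurred Costs

On a bandit with one constraint, `OptPrimalDual-CMDP` starts from the uniform policy and $\lambda_1=0$. It updates
$$\pi_{k+1}(a)\propto\pi_k(a)e^{-\eta([\tilde c_k(a)]_++\lambda_k[\tilde d_k(a)]_+)},\qquad\lambda_{k+1}=\mathrm{Proj}_{[0,\rho]}\big(\lambda_k+(\pi_k^\top\tilde d_k-\alpha)/t\big).$$
Here the bonus subtracted from the empirical costs is $\sqrt{L/n}+14L/(3n)$. EMP allow the cap $\rho$ to be any upper bound on their Slater ratio. That ratio equals $1$ in the next theorem, and we take $\rho=2$.

**Theorem 6 (Lower Bound for `OptPrimalDual-CMDP`).** *Take two actions with deterministic $(c,d)=(\frac14,\frac34)$ and $(\frac34,\frac14)$, and let $\alpha=\frac38$. Fix $\delta$, and let $\eta$ and $1/t$ be fixed positive multiples of $K^{-1/2}$. There is $c_1>0$ such that, with probability tending to one as $K\to\infty$, $\mathrm{Reg}_B(K;d)\ge c_1K$ for all $B\le c_1\sqrt K$.*

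So far the account has been charged with expected costs. Let $\widehat{\mathrm{Reg}}_B(K;d)$ be the same quantity computed from the constraint costs actually incurred in each episode.

**Proposition 7 (Incurred Costs).** *For any learner, with probability at least $1-\delta$ and for all $B>0$,*
$$\widehat{\mathrm{Reg}}_{2B}(K;d)\le\mathrm{Reg}_B(K;d)+H^2LK/B,$$
*and the same holds with $\widehat{\mathrm{Reg}}$ and $\mathrm{Reg}$ exchanged. There is a bandit on which playing the optimal policy throughout gives $\mathbb E\,\widehat{\mathrm{Reg}}_B(K;d)=\Omega(K/B)$ for $1\le B\le\sqrt K/5$.*

In incurred costs, then, the dual algorithm has the same worst-case rate $K/B$ as the optimal policy itself. The primal-dual algorithm stays linear for $B$ between a large multiple of $L$ and a small multiple of $\sqrt K$. Both proofs are in Appendix D.

## 5 Deterministic Policies with Optimal Credit

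Algorithm 1 plays deterministic policies, so it needs some credit. We now show that determinism alone forces only a credit that is at most logarithmic in $K$.

> **Algorithm 2: `OptCMDP-schedule`.** At the start of each epoch:
> 1. Solve the extended LP of EMP: minimize $V^\pi(\tilde c,p')$ over $\pi$ and $p'\in\mathcal P$, subject to $V^\pi(\tilde d,p')\le\alpha$. Call the solution $(\pi,\tilde p)$. If the LP is infeasible, play arbitrarily.
> 2. Write $\xi=(V^\pi(\tilde c,\tilde p),V^\pi(\tilde d,\tilde p))$ as a convex combination $\sum_{j\le m}\mu_j\xi_j$ of the corresponding vectors of $m\le I+2$ deterministic policies, with all $\mu_j>0$.
> 3. Set $r_j=\mu_j/(\mu_j+\dots+\mu_m)$ and draw independent $U_j$ uniformly from $[0,1)$.
>
> Offer each episode of the epoch to policies $1,2,\dots$ in turn, and play the first that accepts. Policy $j$ accepts its $N$-th offer if $\lfloor Nr_j+U_j\rfloor>\lfloor(N-1)r_j+U_j\rfloor$.

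Step 2 is possible by Carathéodory's theorem, because the vertices of the occupancy polytope correspond to deterministic policies. Policy $m$ accepts every offer.

**Theorem 8 (Optimal Credit).**

1. *On a feasible CMDP, with probability at least $1-2\delta$, Algorithm 2 has $\mathrm{Reg}_B(K;c)\lesssim\sqrt K$ and $\mathrm{Reg}_B(K;d)\lesssim\sqrt K$ for all $B\ge4HL\sqrt{I+1}$. These bounds do not depend on $\zeta$.*
2. *For every $I\ge2$ there is a feasible CMDP with $S=A\le I$ on which every sequence of $K\ge I$ deterministic policies has $\mathrm{Reg}_B(K;d)\ge HK/(16I^{3/2})$ for all $B\le H\sqrt I/16$.*

The proof is in Appendix E.

## 6 Conclusions and Summary

A credit limit separates three sources of cancellation that the weak and strong regrets treat alike. Primal-dual updates cycle. Dual updates with two multipliers can carry a slow clock. Dual updates with one multiplier amplify estimation noise, and this last effect disappears under lazy model updates.

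Our rates are tight in $K$ and $B$ up to logarithms. As usual in minimax bounds, the hard instances of Section 3 depend on these parameters. We have not optimized the polynomial dependence on the size of the CMDP, and we have treated only constant step sizes. We leave open whether randomly perturbing the multipliers lets the lazy dual algorithm match Algorithm 2 for $I\ge2$.

## Appendix A: Estimation

### A.1 Failure Events

Attach to each $z$ a list of $K$ i.i.d. outcomes, revealed one per visit. Define the uncertainty of episode $k$ by
$$\sigma_k=\sum_zq^{\pi_k}(z;p)\,(n_k(z)\vee1)^{-1/2}.$$
The good event $\mathcal G$ consists of three statements.

- **(G1)** For each $z$, each cost or next-state indicator, and each block of $m$ consecutive outcomes, the block sum is within $\sqrt{mL}$ of its mean.
- **(G2)** $p\in\mathcal P_k$ for all $k$.
- **(G3)** $\sum_k\sigma_k\le3H\sqrt{SAK}+H\sqrt{KL}$.

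By Hoeffding's inequality, (G1) fails with probability at most $2SAH(S+I+1)K^2e^{-2L}$. By the empirical Bernstein inequality (Maurer and Pontil, 2009, Theorem 4), each entry of $p$ leaves its interval at a given count with probability at most $4e^{-L}$. So (G2) fails with probability at most $4S^2AHKe^{-L}$.

The sum of $(n_k(z)\vee1)^{-1/2}$ over all visits is at most $3H\sqrt{SAK}$. By the Azuma–Hoeffding inequality, (G3) therefore fails with probability at most $e^{-2L}$. Altogether $\Pr(\mathcal G)\ge1-\delta$.

### A.2 Optimism

We use the standard value difference bound. For costs $l,l'$ bounded by $\sqrt L$ in absolute value,
$$|V^\pi(l,p')-V^\pi(l',p'')|\le\sum_zq^\pi(z;p')\Big(|l-l'|(z)+H\sqrt L\,\|(p'-p'')(\cdot|z)\|_1\Big).\tag{3}$$
Let $\phi_k(\lambda)=\min_{\pi,\,p'\in\mathcal P_k}V^\pi(\tilde c_k+\lambda^\top\tilde d_k,p')-\lambda^\top\alpha$. In Algorithm 1, $\phi_k(\lambda_k)=\tilde f_k+\lambda_k^\top\tilde g_k$.

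**Lemma 9.** *On $\mathcal G$, with or without lazy updates, $\phi_k\le\phi$. Moreover, for any choice of $\pi_k$ and $\tilde p_k\in\mathcal P_k$,*
$$|f_k-\tilde f_k|+\|g_k-\tilde g_k\|\lesssim\sigma_k,\qquad\sum_zq^{\pi_k}(z;\tilde p_k)(n_k(z)\vee1)^{-1/2}\lesssim\sigma_k.$$

*Proof.* The first claim holds because $\tilde c_k\le c$, $\tilde d_k\le d$ and $p\in\mathcal P_k$. At each $z$, the optimistic costs and kernel are within $\lesssim(n_k(z)\vee1)^{-1/2}$ of the true ones. This also holds for lazy updates, since $n_k(z)\vee1$ at most doubles within an epoch. Now apply (3) with $p'=p$, first to the costs and then to $l=l'=(n_k\vee1)^{-1/2}$. ∎

## Appendix B: Upper Bounds for the Dual Algorithm

We work on $\mathcal G$. Put $G=2H\sqrt{IL}$, so that $\|\tilde g_k\|\le G$. Let $y_k=t\lambda_k$, so that $y_{k+1}=[y_k+\tilde g_k]_+$. Define
$$\mathrm{TV}_B=\max_{\mathcal J}\sum_{[k_1,k_2]\in\mathcal J}\big(\|y_{k_2+1}-y_{k_1}\|-B\big).$$

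### B.1 Reduction to the Path of the Multipliers

**Lemma 10.** *For all $k$, $\|\lambda_k\|\le\Lambda:=2G^2/\zeta+G$. Moreover,*
$$\mathrm{Reg}_B(K;d)\lesssim\sqrt K+\mathrm{TV}_B,\qquad\mathrm{Reg}_{\Lambda B}(K;c)\lesssim\sqrt K+K/t+\mathrm{TV}_B.$$

*Proof.* We have $\tilde f_k+\lambda_k^\top\tilde g_k\le\phi(\lambda_k)\le H-\zeta\|\lambda_k\|$ and $\tilde f_k\ge-H\sqrt L$. Since $t\ge1$, it follows that
$$\|\lambda_{k+1}\|^2\le\|\lambda_k\|^2+\tfrac2t\big(2G^2-\zeta\|\lambda_k\|\big).$$
Thus the norm cannot increase when it exceeds $2G^2/\zeta$. It moves by at most $G$ per step, which proves the first claim.

For the constraints, $\tilde g_k\le y_{k+1}-y_k$ coordinatewise. The bound follows from (1) with $B'=0$, Lemma 9 and (G3).

For the cost,
$$\tilde f_k-V^\star\le-\lambda_k^\top\tilde g_k\le\frac{\|y_k\|^2-\|y_{k+1}\|^2+G^2}{2t}.$$
The first inequality is optimism, and the second follows from the update rule. Since $\|y_k\|\le t\Lambda$, the sum over $J=[k_1,k_2]$ is at most $\Lambda\|y_{k_2+1}-y_{k_1}\|+G^2|J|/(2t)$. Subtract $\Lambda B$, sum over disjoint intervals, and use Lemma 9 again. ∎

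### B.2 Proof of Theorem 1

Let $\lambda\ge0$ with $\|\lambda\|\le\Lambda$. Lemma 9 and $f_k+\lambda^\top g_k\ge\phi(\lambda)$ give, for some $P\lesssim1$,
$$\tilde g_k^\top(\lambda_k-\lambda)=\phi_k(\lambda_k)-(\tilde f_k+\lambda^\top\tilde g_k)\le\phi(\lambda_k)-\phi(\lambda)+P\sigma_k.$$
The projection is nonexpansive, so
$$\|y_{k+1}-t\lambda\|^2\le\|y_k-t\lambda\|^2+2t\big(\phi(\lambda_k)-\phi(\lambda)\big)+2tP\sigma_k+G^2.\tag{4}$$
Let $\gamma_k=V^\star-\phi(\lambda_k)\ge0$ and $m_k=4t\gamma_k+2tP\sigma_k+G^2$. Summing (4) with $\lambda=\lambda^\star$ and using (G3) gives
$$\sum_km_k\lesssim t^2+K.\tag{5}$$

Fix $J=[k_1,k_2]$ and let $\bar r=\lceil\log_2|J|\rceil$. For $0\le r\le\bar r$, let $j_r$ be the earliest minimizer of $\gamma$ among the first $\ell_r=\min\{2^r,|J|\}$ episodes of $J$. Put $j_{\bar r+1}=k_2+1$. Then $j_0=k_1$, and
$$0\le j_{r+1}-j_r\le2\ell_r,\qquad\gamma_{j_r}\le\gamma(J)/\ell_r.$$
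Summing (4) with $\lambda=\lambda_{j_r}$ over $j_r\le k<j_{r+1}$ yields
$$\|y_{j_{r+1}}-y_{j_r}\|^2\le2t(j_{r+1}-j_r)\gamma_{j_r}+2tP\sigma(J)+G^2|J|\le m(J).$$
By the triangle inequality, $\|y_{k_2+1}-y_{k_1}\|^2\le(\bar r+1)^2m(J)$.

Since $x-B\le x^2/(4B)$, (5) gives $\mathrm{TV}_B\lesssim(t^2+K)/B$. Lemma 10 completes the proof, applied with $B/\Lambda$ for the cost. ∎

### B.3 Proof of Theorem 3

Now $I=1$. For $J=[k_1,k_2]$, measure the share of new data collected during $J$ by
$$\kappa(J)^2=\sum_z\frac{n_{k_2}(z)-n_{k_1}(z)}{n_{k_2}(z)\vee1}.$$
Over any family of disjoint intervals, $\sum_J\kappa(J)^2\le SAH\sum_{n\le K}1/n\lesssim1$.

**Lemma 11 (Drift of the Optimistic Model).** *For the non-lazy algorithm and each interval $J$, there are numbers $0\le\varepsilon_k\lesssim\kappa(J)\sigma_k$ such that*
$$\phi_j(\lambda)\le\tilde f_k+\lambda\tilde g_k+\varepsilon_k\qquad\text{for all }j,k\in J,\ \lambda\in[0,\Lambda].\tag{6}$$

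*Proof.* If $\kappa(J)\ge1/2$, use $\phi_j(\lambda)\le\phi(\lambda)\le f_k+\lambda g_k$ and Lemma 9.

Otherwise fix $z$, and let $n=n_{k_2}(z)$ and $m=n-n_{k_1}(z)$. If $m=0$, the confidence sets at $z$ do not change during $J$. If $m\ge1$, all counts of $z$ during $J$ lie in $[3n/4,n]$. By (G1), each empirical mean then changes between episodes $j$ and $k$ by
$$\lesssim\frac{\sqrt m}{n}+\sqrt n\cdot\frac m{n^2}\lesssim\frac{\sqrt m}n.$$
Using $|\sqrt u-\sqrt{u'}|\le\sqrt{|u-u'|}$ for the variance term, each radius changes by $\lesssim m/n^{3/2}+m^{1/4}/n\lesssim\sqrt m/n$. In both cases, every endpoint of a confidence interval at $z$ moves by
$$\lesssim\tau(z):=\kappa(J)(n_k(z)\vee1)^{-1/2}.$$

Clip $\tilde p_k(\cdot|z)$ to the intervals of episode $j$. Then restore total mass one by moving coordinates in a single direction within those intervals. This is possible because they contain the probability vector $\bar p_j(\cdot|z)$. We obtain $p'\in\mathcal P_j$ with $\|(p'-\tilde p_k)(\cdot|z)\|_1\lesssim\tau(z)$.

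Use $(\pi_k,p')$ as a candidate in the minimum defining $\phi_j(\lambda)$. By (3), its value exceeds $\tilde f_k+\lambda\tilde g_k$ by $\lesssim\sum_zq^{\pi_k}(z;\tilde p_k)\tau(z)$. By Lemma 9, this is $\lesssim\kappa(J)\sigma_k$. ∎

Call $J=[k_1,k_2]$ an *$R$-peak* if some $k^*\in J$ has $y_{k^*}\ge\max\{y_{k_1},y_{k_2+1}\}+R$.

**Lemma 12 (Peaks Require Drift).** *If $J$ is an $R$-peak with $R\ge8G$, and (6) holds on $J$ with $\varepsilon_k\ge0$, then $\varepsilon(J)\ge R^2/(16t)$.*

*Proof.* Define
$$J_\uparrow=\{k\in J:\tilde g_k>0,\ y_k\ge y_{k^*}-\tfrac R4\},\qquad J_\downarrow=\{j\in J:\tilde g_j<0,\ y_j\le y_{k^*}-\tfrac{3R}4\}.$$
The path crosses $[y_{k^*}-R/4,\,y_{k^*}]$ upward and $[y_{k^*}-R,\,y_{k^*}-3R/4]$ downward, in steps of size at most $|\tilde g_k|\le G$. So on each of the two sets, $|\tilde g|$ sums to at least $R/4-G\ge R/8$.

Take $k\in J_\uparrow$ and $j\in J_\downarrow$. Apply (6) at $\lambda_j$, and then at $\lambda_k$ with $j$ and $k$ exchanged. Adding the two inequalities gives
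$$\frac R{2t}\big(|\tilde g_k|+|\tilde g_j|\big)\le(\lambda_k-\lambda_j)(\tilde g_k-\tilde g_j)\le\varepsilon_k+\varepsilon_j.$$
Hence $R|\tilde g_k|/(2t)\le\varepsilon_k$ holds either throughout $J_\uparrow$ or throughout $J_\downarrow$. Sum over that set. ∎

*Proof of Theorem 3.* Let $N(R)$ be the largest number of disjoint $R$-peaks, where $R\ge8G$. Summing over such a family,
$$N(R)\Big(\frac{R^2}t\Big)^{2/3}\lesssim\sum_J\big(\kappa(J)\sigma(J)\big)^{2/3}\le\Big(\sum_J\kappa(J)^2\Big)^{1/3}\Big(\sum_J\sigma(J)\Big)^{2/3}\lesssim K^{1/3}.$$
The three steps use Lemmas 11 and 12, Hölder's inequality, and (G3). Thus $N(R)\lesssim(t^2K)^{1/3}R^{-4/3}$.

For the lazy version, (6) holds with $\varepsilon_k=0$ on any interval inside one epoch. By Lemma 12, each peak then contains a change of epoch, so $N(R)\lesssim1$.

Let $x_k=y_{k+1}-y_k$. The function $R\mapsto\Phi_R(x)$ is a maximum of finitely many affine functions, and it vanishes for $R\ge t\Lambda$. Where it is differentiable, its slope is minus the size $M$ of a maximizing family.

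In a maximizing family, $y$ rises by at least $R$ on each interval, since otherwise deleting the interval would improve the sum. It falls by at least $R$ between consecutive intervals, since otherwise merging them would improve the sum. This produces $M-1$ disjoint $R$-peaks, so $M\le1+N(R)$. The same reasoning applies to $-x$.

Therefore, for $8G\le B\le t\Lambda$,
$$\mathrm{TV}_B\le\Phi_B(x)+\Phi_B(-x)\le2\int_B^{t\Lambda}\big(1+N(R)\big)\,dR,$$
and $\mathrm{TV}_B=0$ for larger $B$. The integral is $\lesssim t+(t^2K/B)^{1/3}$, and it is $\lesssim t$ in the lazy case. Lemma 10 finishes the proof, with $B_0=8\Lambda G$. ∎

## Appendix C: Lower Bounds for the Dual Algorithm

In this appendix, $O(\cdot)$, $\Omega(\cdot)$ and $C_1,C_2,\dots$ involve only universal constants.

### C.1 The Instances

Let $0<\omega\le v\le1/100$. All thresholds equal $1/2$, and we write $g(a)=d(a)-\alpha$. In $\mathcal M_2$, $g(a)=u_a(1,-1)+v_a(1,1)$.

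| $\mathcal M_1$: action | mean cost | $g(a)$ |
|---|---|---|
| $0$ | $1/2-v$ | $v$ |
| $1$ | $1/2+v$ | $-v$ |
| safe | $1$ | $-1/4$ |

| $\mathcal M_2$: action | cost | $u_a$ | $v_a$ |
|---|---|---|---|
| $0$ | $1/2-v$ | $\omega$ | $v$ |
| $+$ and $-$ | $1/2+v$ | $\omega\pm1/4$ | $-v$ |
| safe | $1$ | $\omega$ | $-1/4$ |

The cost of action $0$ in $\mathcal M_1$ is its mean plus $1/4$ times a fair sign. Everything else is deterministic.

In both instances $V^\star=1/2$, and the optimal policy $\pi^\star$ meets all constraints with equality. In $\mathcal M_1$, $\lambda^\star=1$ and $\pi^\star$ is uniform on $\{0,1\}$. In $\mathcal M_2$, $\lambda^\star=(\frac12,\frac12)$, $\pi^\star(0)=\frac12$ and $\pi^\star(\pm)=\frac14\mp2\omega$.

Both instances satisfy
$$\phi(\lambda)\le V^\star-\tfrac v2\|\lambda-\lambda^\star\|.\tag{7}$$
This is immediate for $\mathcal M_1$. For $\mathcal M_2$, put $x=\lambda^{(1)}-\lambda^{(2)}$ and $r=\lambda^{(1)}+\lambda^{(2)}-1$. Then
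$$V^\star-\phi(\lambda)\ge-\omega|x|+\max\{-vr,\ |x|/4+vr\}\ge(\tfrac1{16}-\omega)|x|+\tfrac v2|r|.$$
For $r<0$, the last step averages the two terms with weights $3/4$ and $1/4$. This proves (7).

Write $w_k=\|\lambda_k\|_1$. The algorithm plays an action $a_k$ minimizing the *index*
$$\bar c_k(a)+\lambda_k^\top g(a)-(1+w_k)\beta_k(a).$$

**Lemma 13 (Localization).** *Suppose $vt\ge C_1L$ and $vK\ge C_1t$, with $C_1$ large. The following hold on $\mathcal G$ in $\mathcal M_1$ and surely in $\mathcal M_2$, with or without lazy updates.*

1. *From episode $k_0=\lceil15t/v\rceil$ on, $\|\lambda_k-\lambda^\star\|\le1/4$, the projection is inactive, and the safe action is played $O(L)$ times.*
2. *For all $k$ and $a$, $|n_k(a)-k\pi^\star(a)|\le K/100$.*

*Proof.* Let $D_k=\|\lambda_k-\lambda^\star\|$ and $b_k=\beta_k(a_k)\le\sqrt L\le t$. We have $\tilde f_k+\lambda^{\star\top}\tilde g_k\ge V^\star-3b_k$ and $\|\tilde g_k\|^2\le1+4b_k^2$. Together with $\phi_k\le\phi$ and (7), this gives
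$$D_{k+1}^2\le D_k^2-\frac{vD_k}t+\frac{10b_k}t+\frac1{t^2}\le D_k^2-\frac vt\Big(D_k-\frac1{50}\Big)+r_k,$$
where $r_k=(10b_k/t)\mathbf 1\{b_k>v/1000\}$. The indicator is nonzero only on the first $O(L/v^2)$ plays of each action. So $\sum_kr_k=O(L/(vt))\le1/100$.

Since $D_1\le1$, some $k\le k_0$ has $D_k<1/10$. For any later episode, sum the recursion from the last time that $D<1/10$. This gives $D_k^2\le1/100+v/(50t)+1/100\le1/16$. All coordinates of $\lambda_k$ are then positive, so the projection is inactive.

For $k\ge k_0$ we have $w_k\le3/2$, and the chosen index is at most $\phi(\lambda_k)\le1/2$. Once visited, the safe action has index at least $0.6-2.5\beta_k(\text{safe})$. It is therefore played only while its bonus is at least $1/25$, which is $O(L)$ times.

For the second claim, the hypotheses imply $\sqrt{LK}\le vK/C_1$. Hence
$$\Big\|\sum_{k_0\le j<k}g(a_j)\Big\|\le\frac t2+\sqrt2\sum_jb_j=O(t+\sqrt{LK})=O(vK/C_1).$$
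Discard the $O(L)$ safe plays. The component along the all-ones vector shows that action $0$ receives half of these episodes, up to $O(K/C_1)$. In $\mathcal M_2$, the component along $(1,-1)$ shows that action $-$ is played $4\omega(k-k_0)$ more times than action $+$, up to the same error. Finally, $k_0=O(K/C_1)$. ∎

We record three consequences for $k\ge K/2$. Every non-safe action has $n_k(a)\ge K/10$. Its bonus is therefore at most $v$. Without laziness, one play changes that bonus by $O(v/K)=O(v^2/t)$.

Call an episode *exceptional* if it plays the safe action or, in the lazy version, ends an epoch. There are $O(L)$ exceptional episodes in $[K/2,K]$. For a non-safe action $a\ne0$, define
$$\Delta_k(a)=2v(1-w_k)+(1+w_k)\big(\beta_k(0)-\beta_k(a)\big).$$
In a non-exceptional episode $k\ge K/2$ we have $|w_{k+1}-w_k|\le4v/t$, and so
$$|\Delta_k(a)|\le4v,\qquad|\Delta_{k+1}(a)-\Delta_k(a)|\le C_2v^2/t.\tag{8}$$
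The constants $C_1$ and $C_2$ do not depend on $v$ or $\omega$.

### C.2 Proof of Theorem 2

Use $\mathcal M_2$ with $v=\epsilon/B$ and $\omega=4C_2v^2$, where $\epsilon$ is a small universal constant. Then $\omega\le v\le1/100$, and Lemma 13 applies once $C$ is large. We consider only episodes $k\ge K/2$.

Let $x_k=t(\lambda_k^{(1)}-\lambda_k^{(2)})/2$. The bonus is the same for both constraints, so $x_{k+1}=x_k+u_{a_k}$. Thus, whichever action is played,
$$x_{k+1}\equiv x_k+\omega\pmod{1/4}.\tag{9}$$
Let $\theta_k^\pm=2t\Delta_k(\pm)$. The index of action $\pm$ minus that of action $0$ equals $(\theta_k^\pm\pm x_k)/(2t)$. By (8), $\theta^\pm$ moves by at most $\omega/2$ in a non-exceptional episode.

We count the maximal runs of action $0$. All but $O(L)$ of them end at a non-exceptional episode $k$ with $a_{k+1}\in\{+,-\}$. At such a $k$, $\theta_k^++x_k\ge0$, and this quantity then increases by at least $\omega/2$. So $a_{k+1}\neq+$. Hence $a_{k+1}=-$, and
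$$x_k-\theta_k^-\le0\le x_{k+1}-\theta_{k+1}^-.\tag{10}$$

Define $\psi_k=x_{K/2}+\omega(k-K/2)-\theta_k^-$. By (9), $\psi_k\equiv x_k-\theta_k^-$ modulo $1/4$, and the two sides have the same increment when $a_k=0$. So (10) implies that $[\psi_k,\psi_{k+1}]$ contains a multiple of $1/4$.

Between exceptional episodes, $\psi$ increases strictly, by at most $2\omega$ per step. On such a stretch, each multiple of $1/4$ lies in at most two of the intervals $[\psi_k,\psi_{k+1}]$. The number of runs is therefore $O(\omega K+L)$. As $L\le v^2K$, it is at most $C_3v^2K$.

By Lemma 13, action $0$ is played at least $K/5$ times in $[K/2,K]$. Each play violates the first constraint by at least $v$. Taking the runs as the family $\mathcal J$ gives
$$\mathrm{Reg}_B(K;d)\ge vK/5-C_3Bv^2K\ge vK/10,$$
provided $\epsilon\le1/(10C_3)$. ∎

### C.3 Proof of Theorem 4

Use $\mathcal M_1$ with $v=\epsilon\,(t^2/(K^2B))^{1/3}$, where $\epsilon$ is a small universal constant. For large $C$, the two bounds on $t$ give the two hypotheses of Lemma 13. We work on $\mathcal G$ and consider $k\ge K/2$.

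Let $Z_n$ be the sum of the first $n$ signs in the costs of action $0$, and let $Y_k=4n_k(0)\Delta_k(1)$. Comparing indices, $a_k=0$ requires $Z_{n_k(0)}\le Y_k$, and $a_k=1$ requires $Z_{n_k(0)}\ge Y_k$.

The barrier $Y$ can fall only slowly:

- If $a_k=0$, then (8) gives $|Y_{k+1}-Y_k|\le4C_2Kv^2/t+16v\le\mu:=C_4Kv^2/t$.
- If $a_k\ne0$, then $w$ decreases and $\beta(1)$ does not increase. Since $\beta_k(0)\le v$, $\Delta(1)$ is decreasing in $w$. So $Y_{k+1}\ge Y_k$.

Let $T=\lceil2B/v\rceil$. Then $\mu^2T\le3C_4^2\epsilon^3\le1/4$ for small $\epsilon$, which means $2\mu T\le\sqrt T$.

By Lemma 13, the counter $n_k(0)$ traverses $[0.3K,0.45K]$ during $[K/2,K]$. Cut this range into $\Omega(K/T)$ blocks $[n,n+2T]$. Call a block *good* if
$$Z_m<Z_n-\sqrt T\qquad\text{for all }m\in[n+T,n+2T].$$
These events are independent. Each has probability $\Omega(1)$: the first $T$ signs sum to at most $-3\sqrt T$ with probability $\Omega(1)$, and by Kolmogorov's inequality the next $T$ partial sums stay below $2\sqrt T$ with probability at least $3/4$.

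By (2), $K/T\ge vK/(3B)\ge\sqrt{LK}/(3B)$ exceeds a large multiple of $L$. A Chernoff bound thus gives $\Omega(K/T)$ good blocks with probability at least $1-\delta$.

Consider a good block. When action $0$ is played for the $(n+1)$-th time, $Y\ge Z_n$. Whenever its counter later equals some $m\in[n+T,n+2T]$, we therefore have $Y\ge Z_n-2\mu T>Z_m$, and action $1$ cannot be played. So plays $n+T+1,\dots,n+2T$ of action $0$ are consecutive, unless a safe play interrupts them. Safe plays affect only $O(L)$ blocks.

Each remaining good block contributes $vT-B\ge vT/2$, on disjoint intervals. Hence $\mathrm{Reg}_B(K;d)=\Omega(vK)$. ∎

### C.4 Proof of Corollary 5

The upper bounds follow from Theorems 1 and 3. For the lower bounds, we first treat extreme step sizes with two deterministic bandits, both with $\alpha=1/2$. A constraint with $d_i=0$ and $\alpha_i=1$ keeps its multiplier at zero, so any instance can be padded with further constraints.

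**Large $t$.** Take two actions with $(c,d)=(0,1)$ and $(1,0)$. During the first $\min\{t,K\}$ episodes, $\lambda_k\le1/2$. The second action is then played only while its bonus is at least $1/3$. Hence
$$\mathrm{Reg}_B(K;d)\ge\min\{t,K\}/2-O(L)-B.\tag{11}$$

**Small $t$.** Take two inner actions with $g=\pm1/4$ and two outer actions with $g=\pm1/2$. The cost is $1/2-g/2$, plus $\theta/t$ for outer actions, where $\theta=1/200$. Then $V^\star=1/2$.

Suppose an inner action with bonus at most $\theta/t$ is played, and let $r=|\lambda_k-1/2|$. Comparison with the better outer action gives $r/4\le(5/2+r)\theta/t$, so $r<1/(16t)$. This play moves the multiplier by at least $(1/4-\theta)/t>1/(8t)$. So two such plays cannot be consecutive.

Only $O(Lt^2)$ plays have a larger bonus. Outer actions are thus played at least $K/2-O(Lt^2)$ times. Each adds $\theta/t$ to $\mathrm{Reg}(K;c)+\frac12\mathrm{Reg}(K;d)$, and inner actions add nothing. For $t$ below a small multiple of $\sqrt{K/L}$, this gives
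$$\max\{\mathrm{Reg}_B(K;c),\mathrm{Reg}_B(K;d)\}\ge\Omega(K/t)-B.\tag{12}$$

**Combining the ranges.** For $t\ge K/(CB)$, (11) gives $\Omega(K/B)$, and $K/B\ge K^{3/5}B^{-1/5}$. Inside the ranges of Theorems 2 and 4, those theorems give the claimed rates. Below these ranges, (2) ensures that (12) applies. It gives $\Omega(K/(LB))$ for $I\ge2$ and $\Omega(K^{3/5}B^{-1/5}L^{-3/5})$ for $I=1$. ∎

## Appendix D: The Primal-Dual Algorithm and Incurred Costs

### D.1 Proof of Theorem 6

Constants here may depend on $\eta\sqrt K$ and $t/\sqrt K$. Let $x_k$ be the probability of the first action, and $\ell_k=\ln(x_k/(1-x_k))$. Then $g_k=(x_k-\frac14)/2=V^\star-f_k$.

Until $k_0=\lceil K^{1/4}\rceil$, we have $x_k=\frac12+o(1)$ and $\lambda_k=o(1)$. With probability $1-o(1)$, each action is played at least $k_0/3$ times by then. We work on this event and consider $k\ge k_0$.

The bonuses are now $o(1)$ and nonincreasing, so truncation is inactive. The updates read
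$$\ell_{k+1}=\ell_k-\eta m_k(\lambda_k-\lambda_k^\circ),\qquad\lambda_{k+1}=\mathrm{Proj}_{[0,2]}\big(\lambda_k+m_k(x_k-x_k^\circ)/t\big).$$
Here $m_k=\tilde d_k(1)-\tilde d_k(2)=\frac12+o(1)$, and $(x_k^\circ,\lambda_k^\circ)=(\frac14,1)+o(1)$ is the saddle point of the optimistic problem. This point is a smooth function of the two monotone bonuses, so its total variation is $o(1)$.

Consider the box $Q=\{|x-\frac14|\le\frac18,\ |\lambda-1|\le\frac12\}$ and the energy
$$\mathcal E_k=\mathrm{kl}(x_k^\circ\|x_k)+\tfrac{\eta t}2(\lambda_k-\lambda_k^\circ)^2,$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. For a fixed saddle point, the energy is convex in $(\ell,\lambda)$, with gradient $(x-x^\circ,\ \eta t(\lambda-\lambda^\circ))$. Inside $Q$ the projection is inactive, and the update is orthogonal to this gradient. So the update does not decrease the energy. Movement of the saddle point changes it by $o(1)$ in total during a stay in $Q$.

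The state starts outside $Q$ and moves by $o(1)$ per step, so it enters $Q$ only with energy $\Omega(1)$. Hence, for some constant $c_2\in(0,\frac18]$,
$$\max\{|x_k-\tfrac14|,|\lambda_k-1|\}\ge c_2\qquad\text{for all }k\ge k_0.$$
While $|x_k-\frac14|<c_2$, the quantity $\lambda_k-1$ keeps its sign, and $\ell_k$ moves in one direction at speed $\Omega(K^{-1/2})$. Such a stretch lasts $O(\sqrt K)$ episodes. Since $x_k$ moves by $O(K^{-1/2})$ per step, $\sum_k|g_k|=\Omega(K)$.

From $k_0$ on, exponential weights has regret $O(\sqrt K)$ against $x=\frac14$, and projected gradient ascent has regret $O(\sqrt K)$ against $\lambda=0$. Adding the two bounds and using optimism gives $\sum_{k\ge k_0}(\tilde f_k-V^\star)\le O(\sqrt K)$. Thus $-\sum_kg_k\le o(K)$, and so $\sum_k[g_k]_+=\Omega(K)$.

Finally, cut $[K]$ into intervals of length about $\epsilon\sqrt K$. On each, $g_k$ varies by $O(\epsilon)$. Keeping the intervals with positive sum gives
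$$\mathrm{Reg}_B(K;d)\ge\Omega(K)-O(\epsilon K)-O(B\sqrt K/\epsilon).$$
Choose $\epsilon$ small, and then $c_1$ small. ∎

### D.2 Proof of Proposition 7

For each constraint, the incurred cost minus the expected cost is a martingale difference $x_k$ with range $H$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$, for every constraint and every interval,
$$|x(J)|\le H\sqrt{|J|L}\le B+H^2L|J|/B.$$
So $\Phi_B(\pm x)\le H^2LK/B$, and (1) gives both inequalities.

For the last claim, take the actions $(c,d)=(0,1)$ and $(1,0)$ with $\alpha=1/2$. The optimal policy is uniform, so the incurred violations are independent and equal $\pm1/2$ with equal probability. Each block of $\lceil16B^2\rceil$ episodes has sum at least $2B$ with probability $\Omega(1)$. There are $\Omega(K/B^2)$ such blocks. ∎

## Appendix E: Proof of Theorem 8

**Upper bound.** Fix an epoch, condition on the past, and let its schedule run for $N\le K$ episodes. Policy $j$ receives $N_j$ offers and accepts $N_j'=\lfloor N_jr_j+U_j\rfloor$ of them. Here $N_1=N$ and $N_{j+1}=N_j-N_j'$.

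Define $\bar\xi_m=\xi_m$ and $\bar\xi_j=r_j\xi_j+(1-r_j)\bar\xi_{j+1}$, so that $\bar\xi_1=\xi$. Telescoping gives
$$\sum_{j\le m}N_j'\xi_j-N\xi=\sum_{j<m}(N_j'-N_jr_j)(\xi_j-\bar\xi_{j+1}).$$
The count $N_j$ depends only on $U_1,\dots,U_{j-1}$. Given these, $N_j'-N_jr_j$ has mean zero and range at most one. The coordinates of $\xi_j-\bar\xi_{j+1}$ are at most $2H\sqrt L$ in absolute value.

By the Azuma–Hoeffding inequality, each coordinate of the sum exceeds $2HL\sqrt{I+1}$ in absolute value with probability at most $2e^{-2L}$. A union bound over epochs, coordinates and $N$ costs at most $\delta$.

On $\mathcal G$, the pair $(\pi^\star,p)$ is feasible for the LP, so $\xi\le(V^\star,\alpha)$ coordinatewise. On any interval inside an epoch, the optimistic cost regret and each optimistic violation therefore sum to at most $B_1=4HL\sqrt{I+1}$. Each change of epoch splits at most one interval of a disjoint family. So for $B\ge B_1$, the optimistic sequences have $\Phi_B$ at most $B_1$ times the number of epochs. Lemma 9, (G3) and (1) transfer this to the true values, at an additive cost $\lesssim\sqrt K$.

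**Lower bound.** Let $n$ be the largest power of two with $2(n-1)\le I$, so that $I/4\le n\le I$. Let $W$ be an $n\times n$ Hadamard matrix whose first row is all ones.

The first action $a\in[n]$ sends the agent to an absorbing state $a$. For each row $r\ge2$ there are two constraints, which charge $(1\pm W_{ra})/2$ at every step and have threshold $H/2$. Any remaining constraints are vacuous. A uniformly random first action is feasible.

Take $n/2$ consecutive episodes, and let $\nu\in\mathbb Z_{\ge0}^n$ count their first actions. Since $\nu$ has integer entries, $\|\nu\|^2\ge n/2$, and
$$\sum_{r\ge2}(W\nu)_r^2=n\|\nu\|^2-n^2/4\ge n^2/4.$$
Some row $r\ge2$ thus has $|(W\nu)_r|\ge\sqrt n/2$. One of its two constraints is violated by at least $H\sqrt n/4\ge B+H\sqrt n/8$ on this window.

There are at least $K/n$ disjoint windows and fewer than $2n$ non-vacuous constraints. So a single constraint is violated in this way on at least $K/(2n^2)$ windows. This gives
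$$\mathrm{Reg}_B(K;d)\ge\frac{HK}{16n^{3/2}}\ge\frac{HK}{16I^{3/2}}.\qquad∎$$
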